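# Symmetry discovery without inheritance: global convergence of autonomous unitary learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autonomous quantum machine learning trains a unitary by Riemannian gradient descent. Its good generalization has been attributed to symmetry inheritance: a model that starts with the symmetry of the data keeps it. We ask what the symmetric start is worth, and answer for unitary learning on a $d$-dimensional sector of a $D$-dimensional space. In the worst case it is harmful: from the identity, no training set can teach the model a reflection such as CNOT. By contrast, a start that scrambles the sector sufficiently converges to the target, and so acquires the symmetry, for *every* training set that determines the target. For $N\simeq\alpha d$ Haar-random examples, we prove that random starts of both kinds succeed for every $\alpha>1$, which is the information-theoretic threshold. They follow the same explicit learning curve, after a delay asymptotic to $N\ln(dD)/[2s(1+\alpha)]$ iterations at step size $s$. We also prove a Polyak–Łojasiewicz inequality for warm starts, with the optimal constant.

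## I. Introduction

A model that trains without measurements cannot check its progress and restart, so guarantees on where the training ends are especially valuable. Srimahajariyapong *et al.* [1] introduced such a model by compiling Riemannian gradient descent into a quantum circuit. They showed that a symmetry shared by the data and the initial unitary is inherited by every iterate, and derived from this a generalization bound for unitary learning.

Inheritance requires the model to have the symmetry already. This raises a question: *can training find a symmetry that the initial model lacks, and is anything gained by starting with it?*

Answering it requires a global convergence theory, which to our knowledge is not available for this task. The landscape of the full gate fidelity has no traps [2], but losses with several terms can have them [3]. Numerical studies find that overparametrized circuits learn unitaries [4], and do so from about $d$ examples [5], matching the no-free-lunch bound [6]. The generalization bound of Ref. [1] needs $N\gtrsim d^2\log d$ examples and does not show that the training loss becomes small. The Polyak–Łojasiewicz (PL) inequality for unitary learning, and its dependence on the initialization, are left open there.

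In this work, we first show that training from a warm start never lowers the worst-case fidelity on unseen inputs, and deduce a sharp PL inequality (Theorem 1). We then show that inheritance can prevent learning (Theorem 2), while a symmetry-breaking start succeeds for all data that determine the target (Theorem 3). Finally, we solve the dynamics for random data, down to the sample threshold (Theorem 4). There the inherited symmetry shortens an initial plateau and leaves the limiting learning curve unchanged.

## II. Framework

Let $\psi_1,\dots,\psi_N$ be unit vectors in a $D$-dimensional space, with $\rho_i=\psi_i\psi_i^\dagger$. They span a sector $\mathcal H_{\rm eff}$ of dimension $d\ge2$, with projector $\Pi$. We call a unitary *symmetric* if it commutes with $\Pi$. The target $V$ is symmetric. Writing $\mathbb E_i=\frac1N\sum_i$, the loss and update of Ref. [1] are

$$\mathcal L(U)=1-\mathbb E_i|\psi_i^\dagger V^\dagger U\psi_i|^2,\qquad U_{k+1}=e^{-sG_k}U_k,\qquad G_k=\mathbb E_i[U_k\rho_iU_k^\dagger,V\rho_iV^\dagger].$$

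All our results concern this exact discrete update. We set

$$W=V^\dagger U,\qquad A=\Pi W\Pi,\qquad R=\sum_i\rho_i,\qquad h=s/N,$$

and regard $A$ and $R$ as operators on $\mathcal H_{\rm eff}$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the Hilbert–Schmidt or Euclidean norm.

We measure generalization by the test loss on Haar-random sector states and by the worst-case fidelity:

$$\mathcal L_{\rm test}(U)=1-\frac{|\operatorname{Tr}A|^2+\|A\|_2^2}{d(d+1)},\qquad \mathcal F(U)=\min_{v\in\mathcal H_{\rm eff},\,\|v\|=1}|v^\dagger Av|^2 .$$

Since $\|[\Pi,U]\|^2=\|\Pi-A^\dagger A\|\le1-\mathcal F(U)$, a run with $\mathcal F\to1$ acquires the symmetry.

The data determine $V$ on the sector, up to a phase, exactly when the graph joining non-orthogonal $\psi_i$ is connected (cf. Ref. [7]). We assume this throughout. Equivalently, only scalars commute with all $\rho_i$ on the sector, so that the *data gap*

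$$\lambda=\min\left\{\tfrac12\mathbb E_i\|[\rho_i,Y]\|_2^2:\ Y\text{ acts on }\mathcal H_{\rm eff},\ \operatorname{Tr}Y=0,\ \|Y\|_2=1\right\}$$

is positive.

One picture guides the analysis. Choose $i$ uniformly, and let $e^{i\theta},e^{i\theta'}$ be the outcomes of measuring $W$ on two copies of $\psi_i$. Then

$$\mathcal L=1-\mathbf E\cos(\theta-\theta').\tag{1}$$

This is the energy of a Kuramoto network of eigenphases, whose couplings change as the eigenvectors rotate.

## III. Properties of the training dynamics

### A. Convergence guarantees

We begin with initial models whose output is never orthogonal to the correct one. The proof is in Appendix B.

**Theorem 1 (Warm starts).** *Suppose $\mathcal F_0=\mathcal F(U_0)>0$ and $0<s\le\sqrt{\mathcal F_0}/2$. Then $\mathcal F(U_k)$ is nondecreasing. The PL inequality $\frac12\|G_k\|_2^2\ge\mu\mathcal L(U_k)$ holds for all $k$, with*

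- *$\mu=2\lambda\mathcal F_0$ if $U_0$ is symmetric;*
- *$\mu=\lambda/32$ for any $U_0$ with $\mathcal F_0\ge1/4$.*

*In either case, $\frac\lambda2\,(1-\mathcal F(U_k))\le\mathcal L(U_k)\le(1-s\mu)^k$.*

The first constant is optimal for every value of $\mathcal F_0$. For the six Pauli eigenstates of a qubit and $W=e^{i\theta Z}$, one has $\lambda=\frac13$, $\mathcal F=\cos^2\theta$, $\mathcal L=\frac23\sin^2\theta$ and $\frac12\|G\|_2^2=\frac49\sin^2\theta\cos^2\theta$. These give equality.

### B. Limits of symmetry inheritance

When $\mathcal F_0=0$, a symmetric start can fail in two ways. Both are proved in Appendix C.

**Theorem 2 (Inheritance can prevent learning).** *Let $U_0=\mathbb 1$.*

*(a) If $V^2$ is a scalar on the sector, then $\mathcal L_{\rm test}(U_k)$ is independent of $k$, for every training set and every step size.*

*(b) For each $d\ge5$ there are $2d$ training states, and a nonempty open set of targets on the sector, such that for every $0<s\le1/2$,*

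$$\mathcal L(U_k)\to\sin^2(\pi/d),\qquad\mathcal L_{\rm test}(U_k)\to d/(d+1).$$

For example, the test loss for CNOT stays at $3/5$ however many examples are supplied. In (b), the training loss falls to $O(d^{-2})$, yet the test loss tends to the largest value possible for a symmetric unitary.

### C. Symmetry discovery

Both failures are avoided if $U_0$ moves most of the sector out of itself. Let $K_{ij}=|\psi_i^\dagger\psi_j|^2$ be the fidelity kernel. By the Perron–Frobenius theorem, its two largest eigenvalues satisfy $f_1>f_2$, and its top eigenvector $(p_i)$ is positive.

Let $P\propto\sum_ip_i\rho_i$ with $\|P\|_2=1$. Denote the smallest eigenvalues of $P$ and $R$ on the sector by $p_{\min}$ and $r_{\min}$, and set

$$g=1-f_2/f_1,\qquad\kappa=\|R\|/r_{\min}.$$

**Theorem 3 (Symmetry discovery).** *There is an absolute constant $C$ with the following property. Let $0<s\le1/4$, $\epsilon=\|A_0\|_2$ and $\omega=|\operatorname{Tr}PA_0|/\epsilon$. If*

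$$0<\epsilon\le(\omega p_{\min}/2)^{C\kappa/g},\tag{2}$$

*then there is $k_0\le C(d/s)\ln(1/\epsilon)$ such that, for all $k\ge k_0$,*

$$\tfrac\lambda2\,(1-\mathcal F(U_k))\le\mathcal L(U_k)\le(1-s\lambda/32)^{k-k_0}.$$

**Corollary 1.** *Condition (2) holds in each of the following cases.*

*(a) With probability at least $1-\delta$, if $U_0$ is Haar random and $D\ge(2d/(\delta p_{\min}))^{C'\kappa/g}$ for an absolute constant $C'$. Then $k_0=O((d/s)\ln D)$.*

*(b) For any $D\geq d$, if one ancilla qubit in $|0\rangle$ is appended to all inputs and outputs and $U_0=U'\otimes e^{i\vartheta Y}$. Here $U'$ is any unitary with $\operatorname{Tr}(PV^\dagger U')\ne0$, and $\cos\vartheta$ is nonzero and sufficiently small.*

The result includes the minimal sample size $N=d$. While $A$ is small, training acts as a power iteration for $K$ and aligns $A$ with the positive operator $P$. The algorithm thus produces its own warm start.

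## IV. Canonical example: Haar-random training data

### A. Set-up

As in the numerical study of Ref. [1], let the $\psi_i$ be independent Haar-random sector states. Fix $s>0$, and let $d\to\infty$ with $N/d\to\alpha\in(1,\infty)$. The dimension $D\ge d$ may depend on $d$ arbitrarily, and $U_0$ is an independent Haar-random unitary on the whole space.

The case $D=d$ describes a random symmetric start. It equally describes $U_0=\mathbb 1$ with a target that is Haar random on the sector.

Define the Marchenko–Pastur law and its size-biased version on $[(\sqrt\alpha-1)^2,(\sqrt\alpha+1)^2]$ by

$$\nu(dx)=\frac{\sqrt{4\alpha-(x-1-\alpha)^2}}{2\pi x}\,dx,\qquad\varsigma(dx)=\frac x\alpha\,\nu(dx),$$

and put

$$\varphi(\tau)=\int\tanh(\tau x)\,\varsigma(dx),\qquad\chi(\tau)=\int\tanh(\tau x)\,\nu(dx).$$

Let $\tau(t)$ solve $\dot\tau=\varphi(\tau)$ with $\tau(0)=1$. It increases from $0$ to $\infty$ as $t$ runs over $\mathbb R$.

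### B. Results

**Theorem 4 (Learning at the optimal threshold).** *For every $\alpha>1$, with probability tending to one, $U_k\Pi$ converges to $V\Pi$ up to a phase. Moreover, there is a random iteration*

$$k_*=(1+o(1))\,\frac{N\ln(dD)}{2s(1+\alpha)}$$

*such that, uniformly in $k\ge0$ and with $t=h(k-k_*)$,*

$$\mathcal L(U_k)=1-\varphi(\tau(t))^2+o(1),\qquad\mathcal L_{\rm test}(U_k)=1-\chi(\tau(t))^2+o(1).$$

*All $o(1)$ terms tend to zero in probability.*

The threshold cannot be lowered, since fewer than $d$ examples do not determine the target. The ambient dimension enters only through $k_*$. For the single-excitation sector used in Ref. [1], $d=n$ and $D=2^n$. The plateau then lasts $\Theta(n\log n)$ iterations from a random symmetric start, and $\Theta(n^2)$ from a fully random one.

The dynamics explain why $\alpha=1$ appears. Each overlap $\psi_i^\dagger W\psi_i$ starts at size $D^{-1/2}$ and reinforces itself at rate $1$, which leads to memorization. Their mean starts at size $(dD)^{-1/2}$ but grows at rate $1+\alpha$, which leads to generalization. At $D=d$, the mean wins this race exactly when $\alpha>1$.

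The final stage of convergence uses a landscape result. Let $\gamma$ be the smallest constant such that $\operatorname{Var}_i(\psi_i^\dagger X\psi_i)\le\gamma\,\mathbb E_i\,\psi_i^\dagger X^2\psi_i$ for all Hermitian $X$.

**Theorem 5 (Absence of traps).** *For arbitrary data, suppose a critical point has positive semidefinite Hessian and $\mathcal L>0$. Then $\gamma\ge1/2$ and $\mathcal L\ge2-3\gamma$. For Haar-random data,*

$$\gamma\le\frac2{1+\alpha}\Big(4-\frac{32}{3\pi}\Big)+o(1).$$

*Hence, with probability tending to one, no such point has loss below $0.18$ when $\alpha>1$, and none exists when $\alpha\ge1.42$.*

Both theorems are proved in Appendix D.

Several of our ideas come from synchronization theory. The monotonicity in Theorem 1 is a noncommutative, discrete-time version of the invariance of short arcs in the Kuramoto model [8], and Theorem 2(b) embeds a twisted state [9]. The condition $\gamma\ge1/2$ is an instance of the criterion of Refs. [10,11]. What we add to it is the loss bound and the estimate of $\gamma$. The Riccati solution behind Theorem 4 is related to the reductions of Refs. [12,13] and to Lohe's model [14].

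Small initialization is known to act as a spectral method in low-rank recovery [15], and gradient descent from random starts has been analyzed for phase retrieval [16]. Here, positivity of $K$ gives a guarantee with no distributional assumption on the data. The emulator of Ref. [7] also succeeds on all data that determine the target, by a different algorithm.

## V. Discussion

For unitary learning, a symmetric start is not needed for generalization. On random data it shortens the plateau by the factor $\ln(dD)/(2\ln d)$, and on structured problems it can prevent learning. What training discovers is the invariance of the populated sector, since the data say nothing about the others.

Our results count iterations and do not reduce the cost of compiling them. Indeed, at fixed step size a random target needs order $d\log d$ iterations, far beyond the regime in which the compilation bound of Ref. [1] is polynomial.

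Theorem 4 gives no rate for losses that vanish with $d$. We also do not know whether traps of large loss exist for $1<\alpha<1.42$, although typical runs do not meet them.

## Appendix A: Preliminaries

### 1. Results used without proof

In (F1) and (F2), $W$ is Haar distributed on $\mathrm U(D)$.

- **(F1)** If $\|X\|_2=1$, then $\sqrt{2D}\operatorname{Re}\operatorname{Tr}(XW)$ is within $C/D$ of a standard normal in total variation [17].
- **(F2)** For smooth $f$, $\operatorname{Var}f(W)\le(C/D)\,\mathbb E\|\nabla f\|^2$. If $f$ is $L$-Lipschitz in $\|\cdot\|_2$, then $\Pr(|f-\mathbb Ef|>t)\le4e^{-Dt^2/(CL^2)}$ [18].
- **(F3)** Let $X$ be a $d\times N$ standard complex Gaussian matrix with $N/d\to\alpha>1$. The spectral distribution of $XX^\dagger/d$ converges to $\nu$, and its extreme eigenvalues converge to the endpoints of the support [19].
- **(F4)** For a $C^1$ self-map of a manifold with everywhere invertible differential, almost no orbit converges to a fixed point whose differential has an eigenvalue of modulus above one [20].
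- **(F5)** For an analytic function $f$ on a compact analytic Riemannian manifold and a value $f_0$, there are $c>0$ and $\vartheta\in(0,1)$ such that $\|\nabla f\|\ge c|f-f_0|^\vartheta$ whenever $|f-f_0|$ is small. This is the Łojasiewicz inequality; see Ref. [21].

### 2. The update on the sector

A subscript $+$ denotes the next iterate. For operators, $\operatorname{Re}X=(X+X^\dagger)/2$ and $\operatorname{Im}X=(X-X^\dagger)/2i$. Constants $C$ may change from line to line.

Define the mutually adjoint maps $\mathcal Z(X)=(\psi_i^\dagger X\psi_i)_i$ and $M(z)=\sum_iz_i\rho_i$. Then $\mathcal ZM=K$, so $\Phi=M\mathcal Z$ is positive semidefinite, has the same nonzero spectrum as $K$, and has top eigenvector $P$. Testing $\Phi$ on $\Pi$ and bounding the row sums of $K$ gives $N/d\le f_1\le\|R\|$. Also $\|M(z)\|\le\|R\|\|z\|_\infty$ and $h\|R\|\le s$.

With $z=\mathcal Z(A)$ and $M=M(z)$, the update is $W_+=e^{h\Omega}W$, where

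$$\Omega=-NV^\dagger GV=MW^\dagger-WM^\dagger=\sum_i\Omega_i,\qquad\Omega_i=z_i\rho_iW^\dagger-\bar z_iW\rho_i .$$

Taylor's formula gives

$$W_+=W+h(M-WM^\dagger W)+\int_0^h(h-t)\,\Omega e^{t\Omega}\Omega W\,dt.\tag{A1}$$

**Lemma 1.**

*(i) $A_+=\mathcal T(A)$ depends only on $A$. The map $\mathcal T$ preserves unitarity, and commutes with global phases and with taking adjoints.*

*(ii) Let $s\le1/2$ and $\mathcal N(A)=\mathcal T(A)-A-h\Phi(A)$. In $\|\cdot\|_2$, the map $\mathcal T$ is $(1+Ch\|R\|)$-Lipschitz on contractions, and $\mathcal N$ is $Chf_1r$-Lipschitz on $\{\|A\|_2\le r\}$ for $r\le1$.*

*(iii) $\mathcal L(U_+)\le\mathcal L(U)-s(1-h\|R\|)\|G\|_2^2$.*

*(iv) Let $A^\circ$ be the traceless part of $A$, and $\ell=d-\|A\|_2^2$. Then $\mathcal L\ge\lambda(\|A^\circ\|_2^2+\ell/2)$. Consequently, $1-\mathcal F\le2\mathcal L/\lambda$ and $\mathcal L_{\rm test}\le2\mathcal L/(d\lambda)$.*

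*Proof.* Expand $\Omega^nW$ into $2^n$ words and cancel adjacent factors $W,W^\dagger$. Each word has $n$ factors $M$ or $M^\dagger$, with at most one factor $W$ or $W^\dagger$ in each of the $n+1$ gaps. Since $M=\Pi M\Pi$, compression to the sector replaces $W$ by $A$. So $A_+$ depends only on $A$.

If $W$ commutes with $\Pi$, so does $\Omega$. The other claims in (i) follow from $\Omega(e^{i\phi}W)=\Omega(W)$ and $\Omega(W^\dagger)=-W^\dagger\Omega(W)W$.

On a set where $\|M\|\le b$, each word has Lipschitz constant at most $nf_1b^{n-1}+(n+1)b^n$. Summing the series with $b=\|R\|$ gives the first bound in (ii). For the second, take $b=f_1r$ for $n\ge2$, and note that $hAM^\dagger A$ is $3hf_1r^2$-Lipschitz.

For (iii), convexity of $|z_i|^2$ and Eq. (A1) show that the loss decreases by at least

$$\tfrac2N\operatorname{Re}\operatorname{Tr}M^\dagger(W_+-W)\ge\tfrac1N(h-h^2\|M\|)\|\Omega\|_2^2 .$$

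For (iv), split $\mathcal L=\frac12\mathbb E_i\|[\rho_i,W]\|_2^2$ into blocks:

$$\mathcal L=\tfrac12\mathbb E_i\|[\rho_i,A]\|_2^2+\tfrac1{2N}\operatorname{Tr}R(2-A^\dagger A-AA^\dagger)\ge\lambda\|A^\circ\|_2^2+\frac{r_{\min}}N\ell .$$

Testing the definition of $\lambda$ on $vv^\dagger-\Pi/d$, with $v$ a lowest eigenvector of $R$, gives $r_{\min}/N\ge\lambda/2$. Finally, put $\zeta=\operatorname{Tr}A/d$. Then $1-|v^\dagger Wv|^2\le\|(W-\zeta)v\|^2$ for unit $v$, and $\|(W-\zeta)\Pi\|_2^2=\|A^\circ\|_2^2+\ell$. Maximizing or averaging over $v$ finishes the proof. ∎

## Appendix B: Warm starts

### 1. A maximum principle

**Lemma 2.** *Suppose $\operatorname{Re}A\succeq c>0$ and $s|z_i|^2\le\frac12\operatorname{Re}z_i$ for all $i$. Then*

$$\operatorname{Re}A_+\succeq c+\frac h2\sum_i\big(\operatorname{Re}z_i-c|z_i|^2\big)\rho_i\succeq c .$$

*Proof.* Let $H=\operatorname{Re}A$, and let $v$ be a unit vector in the sector. By Eq. (A1) and convexity of the squared norm, $\operatorname{Re}v^\dagger A_+v-c\ge\mathbb E_iT_i$, where

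$$T_i=v^\dagger(H-c)v+s\operatorname{Re}v^\dagger\Omega_iWv-\tfrac{s^2}4\big(\|\Omega_iv\|^2+\|\Omega_iWv\|^2\big).$$

Fix $i$. Write $z_i=x+iy$, $r=|z_i|^2$ and $\sigma=sr/2\le x/4$. Decompose $v=p\psi_i+v_\perp$ orthogonally, and set

$$u=x-c,\qquad u'=v_\perp^\dagger(H-c)v_\perp,\qquad\xi=\psi_i^\dagger Hv_\perp,\qquad\zeta=\psi_i^\dagger(\operatorname{Im}A)v_\perp .$$

Since $H-c\succeq0$, we have $|\xi|^2\le uu'$. Substituting $\psi_i^\dagger Wv=z_ip+\xi+i\zeta$ and $\psi_i^\dagger W^\dagger v=\bar z_ip+\xi-i\zeta$ gives

$$\operatorname{Re}v^\dagger\Omega_iWv=x(1-r)|p|^2-2r\operatorname{Re}\bar p\xi-x|\xi|^2+x|\zeta|^2-2y\operatorname{Re}\bar\xi\zeta,$$

$$\|\Omega_iv\|^2+\|\Omega_iWv\|^2=2r\big((1-r)|p|^2+|\xi|^2+|\zeta|^2\big).$$

Therefore

$$\begin{aligned}T_i={}&\big[u|p|^2+2(1-2\sigma)\operatorname{Re}\bar p\xi+u'\big]+s(x-\sigma)(1-r)|p|^2\\&+s\big[(x-\sigma)|\zeta|^2-2y\operatorname{Re}\bar\xi\zeta-(x+\sigma)|\xi|^2\big].\end{aligned}$$

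For $\sigma\le1/4$ we have $(1-2\sigma)^2\le(1-\sigma)(1-8\sigma/3)$. So the first bracket is at least $\sigma u|p|^2+\frac83\sigma u'$. Minimizing over $\zeta$ and using $u\le x$, the second line is at least

$$-s\,\frac{r-\sigma^2}{x-\sigma}\,|\xi|^2\ge-\frac{4sr}{3x}\,uu'\ge-\frac83\sigma u'.$$

Hence $T_i\ge\frac s2\big(ru+x(1-r)\big)|p|^2=\frac s2(x-cr)|p|^2$. Averaging over $i$ proves the claim. ∎

### 2. Proof of Theorem 1

The numerical range of $A$ is convex. So if $\mathcal F>0$, a choice of global phase gives $\operatorname{Re}A\succeq c=\sqrt{\mathcal F}$. Lemma 2 applies when $s\le c/2$, and monotonicity follows by induction.

For the PL inequality, let $Y=\Pi W^\dagger-W\Pi-it\Pi$, with $t\in\mathbb R$ chosen to make $Y$ traceless. By Lemma 1(iv),

$$\|Y\|_2^2\le4\|A^\circ\|_2^2+2\ell\le4\mathcal L/\lambda .$$

Since $Y$ is anti-Hermitian,

$$\tfrac1N\operatorname{Tr}\Omega^\dagger Y=2\,\mathbb E_i\operatorname{Re}\big(\bar z_i\psi_i^\dagger YW\psi_i\big)=2\,\mathbb E_iq_i,\qquad q_i=\operatorname{Re}\big[\bar z_i(1-\psi_i^\dagger A^2\psi_i)\big].$$

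If $q_i\ge b(1-|z_i|^2)$ for all $i$ and some $b>0$, Cauchy–Schwarz gives $\|G\|_2^2\ge b^2\lambda\mathcal L$. It remains to find $b$.

If $A$ is unitary, use the outcomes in Eq. (1), conditioned on $i$. Symmetrizing in $\theta,\theta'$ gives

$$q_i=\mathbf E[\cos\theta-\cos(2\theta'-\theta)]=\mathbf E\big[(\cos\theta+\cos\theta')(1-\cos(\theta-\theta'))\big]\ge2c(1-|z_i|^2).$$

So $b=2c$, which gives $\mu=2\lambda\mathcal F_0$.

In general, write $W\psi_i=z_i\psi_i+e+e'$, with $e$ in the sector and $e'$ orthogonal to it. Then $e\perp\psi_i$ and $\|e\|^2+\|e'\|^2=1-|z_i|^2$. Also $(e+e')^\dagger We=-\bar z_i\psi_i^\dagger Ae$, so

$$q_i=(1-|z_i|^2)\operatorname{Re}z_i+\operatorname{Re}\,(e+e')^\dagger We .$$

Since $\|Ae\|\ge c\|e\|$, the last term is at least

$$c\|e\|^2-\sqrt{1-c^2}\,\|e\|\|e'\|\ge\tfrac{c-1}2\big(\|e\|^2+\|e'\|^2\big).$$

Thus $b=(3c-1)/2\ge1/4$ when $c\ge1/2$, which gives $\mu=\lambda/32$. The final inequalities follow from Lemma 1(iii) and (iv). ∎

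## Appendix C: Symmetric and symmetry-breaking starts

### 1. Proof of Theorem 2

(a) After a global phase, $A_0$ is a Hermitian unitary. By Lemma 1(i), so is every $A_k$. Hence $\operatorname{Tr}A_k$ is an integer that depends continuously on $s$. It therefore equals its value $\operatorname{Tr}A_0$ at $s=0$.

(b) We may take $D=d$. Let $\phi=2\pi/d$ and $w=e^{i\phi}$. Use the states $(e_j\pm e_{j+1})/\sqrt2$ for $j\in\mathbb Z_d$, and consider $Q=\operatorname{diag}(w^j)$.

At $W=Q$ the overlaps are $(w^j+w^{j+1})/2$, so $M=(1+\cos\phi)Q$ and $\Omega=0$. Moreover, $\mathcal L=\sin^2(\pi/d)$ and $\operatorname{Tr}Q=0$. At $W=Qe^{iX}$ with $X$ Hermitian, the second-order term of $N\mathcal L$ is

$$(1+\cos\phi)\|X\|_2^2-\tfrac12\sum_j\big(|X_{jj}+wX_{j+1,j+1}|^2+|X_{j,j+1}+wX_{j+1,j}|^2\big).$$

This is at least

$$\cos\phi\,\Big(\tfrac12\sum_j(X_{jj}-X_{j+1,j+1})^2+\sum_{j\ne l}|X_{jl}|^2\Big),$$

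which is positive for nonscalar $X$ when $d\ge5$.

Let $\varrho$ be the distance to the circle $\{e^{it}Q\}$. For small $\varrho$, we thus have $\mathcal L-\sin^2(\pi/d)\ge c\varrho^2$ and $c\varrho\le\|G\|_2\le C\varrho$. One step multiplies $\varrho$ by at most $1+C$ and does not increase the loss. So for small $\varrho_1$, the open set $\{\varrho<\varrho_1,\ \mathcal L<\sin^2(\pi/d)+c\varrho_1^2\}$ is invariant. Lemma 1(iii) gives $G_k\to0$, and hence $\varrho\to0$ on this set. ∎

### 2. Proof of Theorem 3

Choose the global phase so that $\operatorname{Tr}PA_0>0$. Put $w=\omega p_{\min}$, $q=1+hf_1$ and $r_k=\epsilon q^k$. Note that $\sum_{j<k}hf_1r_j\le r_k$ and $(1+hf_2)/q\le q^{-g/2}$.

*Alignment.* While $r_k$ is below a small absolute constant, Lemma 1(ii) and induction give $\|A_k\|_2\le2r_k$. Expanding

$$A_k=(1+h\Phi)^kA_0+\sum_{j<k}(1+h\Phi)^{k-1-j}\mathcal N(A_j)$$

then yields

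$$\|A_k-\omega r_kP\|_2\le r_k\big[(\epsilon/r_k)^{g/2}+Cr_k\big].\tag{C1}$$

At the first $k$ with $r_k\ge\sqrt\epsilon$, this gives

$$\|A_k-A_k^\dagger\|_2\le Cr_k\epsilon^{g/4}.\tag{C2}$$

The sequence $A_k^\dagger$ is also an orbit of $\mathcal T$. So the left side of Eq. (C2) grows by at most $q(1+Chf_1r_k)$ per step, and Eq. (C2) persists, with a larger $C$, while $r_k$ remains small.

Let $k_1$ be the first $k$ with $r_k\ge c_1w$, for a small absolute constant $c_1$. By Eq. (2), $\sqrt\epsilon\le c_1w$, and the bracket in Eq. (C1) is at most $w/2$ at $k_1$. Hence

$$\operatorname{Re}A_{k_1}\succeq c_*:=c_1w^2/2,\qquad\|\operatorname{Im}A_{k_1}\|_2\le C\epsilon^{g/4}.$$

*Growth.* Let $c$ be the least eigenvalue of $\operatorname{Re}A_k$. Suppose $c_*\le c\le1/2$ and $\|\operatorname{Im}A_k\|\le c_*$. Then $|z_i|^2\le|z_i|\le\sqrt2\operatorname{Re}z_i$. So Lemma 2 applies, $\operatorname{Re}z_i-c|z_i|^2\ge c/4$, and

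$$c_+\ge c\,(1+hr_{\min}/8).$$

As long as the bound on $\operatorname{Im}A_k$ holds, $c$ therefore reaches $1/2$ within $k_2=\lceil16\ln(1/c_*)/(hr_{\min})\rceil$ steps. During these steps, Lemma 1(ii) applied to $A_k$ and $A_k^\dagger$ gives

$$\|\operatorname{Im}A_k\|_2\le C\epsilon^{g/4}c_*^{-C\kappa}.$$

This is at most $c_*$ if the constant in Eq. (2) is large enough.

Thus $\mathcal F(U_{k_0})\ge1/4$ for some $k_0\le k_1+k_2$, and Theorem 1 applies from then on. Finally, Eq. (2) and $f_1\le\|R\|$ give $k_1+k_2\le C\ln(1/\epsilon)/(hf_1)\le C(d/s)\ln(1/\epsilon)$. ∎

### 3. Proof of Corollary 1

(a) We have $\mathbb E\epsilon^2=d^2/D$. By Markov's inequality and (F1), with probability at least $1-\delta$,

$$\frac{\delta}{8\sqrt D}\le|\operatorname{Tr}PA_0|\le\epsilon\le d\sqrt{\frac2{\delta D}}.$$

So $\omega\ge\delta^{3/2}/(12d)$, and the bound on $D$ implies Eq. (2) and $\ln(1/\epsilon)=O(\ln D)$.

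(b) Here $A_0=\cos\vartheta\;\Pi V^\dagger U'\Pi$. So $\omega>0$ is independent of $\vartheta$, while $\epsilon$ is proportional to $|\cos\vartheta|$. ∎

## Appendix D: Haar-random data

Constants may now depend on $\alpha$ and $s$. We write $X\prec Y$ if, for all $\varepsilon,L>0$, $\Pr(|X|>d^\varepsilon Y)\le d^{-L}$ for large $d$. Other estimates hold with probability tending to one. Let $\mathbf 1$ be the all-ones vector and $J=\mathbf 1\mathbf 1^T/N$.

### 1. Random-matrix estimates

**Lemma 3.** *The spectrum of $R$ lies in $[1/C,C]$, and its distribution tends to $\nu$. For continuous $f$, let $H_{ij}=\psi_i^\dagger f(R)\psi_j$ and $\bar f=\int f\,d\varsigma$. Then $\max_i|H_{ii}-\bar f|\to0$. If $f>0$, then also*

$$\sum_{ij}u_iu_j|H_{ij}|^2=\bar f^{\,2}+o(1),$$

*uniformly over real unit vectors $u\perp\mathbf 1$.*

*Proof.* Realize the $\psi_i$ as normalized Gaussian vectors. Their Gram matrix $\Gamma$ is within $o(1)$ of a Wishart matrix in operator norm, so (F3) gives the first claim.

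We have $H=\Gamma f(\Gamma)$, and the displayed sum equals $\operatorname{Tr}[(\operatorname{diag}(u)H)^2]$. Both remaining claims are therefore unaffected if $\Gamma$ is replaced by the Wishart matrix. The law of $H$ is then invariant under conjugation by $\mathrm U(N)$.

Condition on the spectrum of $H$. Its mean tends to $\bar f$, and its variance $v$ is bounded below when $f>0$. By (F2), all entries of $H$ and $H^2$ deviate from their means by $\prec N^{-1/2}$. This proves the claim on $H_{ii}$.

Let $Z_{ij}=|H_{ij}|^2-v/N$ for $i\ne j$, and $Z_{ii}=0$. It suffices to show $\|Z\|\to0$. For $i\ne j$, let $Y$ consist of columns $i,j$ of $H$ with rows $i,j$ removed. Then $\|Y^\dagger Y-v\|\prec N^{-1/2}$, and the law of $Y$ is left-invariant under $\mathrm U(N-2)$. By polar decomposition, we may write $Y=\sqrt{v/N}\,X(1+T)$, with $X$ standard complex Gaussian and $\|T\|\prec N^{-1/2}$.

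Up to an error $\prec N^{-3/2}$, it follows that

$$(Z^2)_{ij}=\frac{v^2}{N^2}\sum_l(|X_{l1}|^2-1)(|X_{l2}|^2-1)\prec N^{-3/2}.$$

Since $(Z^2)_{ii}\prec N^{-1}$, summing rows gives $\|Z\|^2\prec N^{-1/2}$. ∎

Define the real-linear maps $\Lambda$ and $E$ by

$$\Lambda z=\mathcal Z\big(M(z)-A_0M(z)^\dagger A_0\big)=z+\tfrac Nd Jz+Ez .$$

**Lemma 4.** *As operators on $\ell_\infty$, $\|E\|\le C$ and $\|EJ\|,\|JE\|,\|E^2\|\prec d^{-1/2}$. These bounds hold simultaneously for all global phases of $A_0$.*

*Proof.* The first bound follows from $\|R\|\le C$. Write $Ez=E'z-E''\bar z$, where

$$E'=K-I-\mathbf 1\mathbf 1^T/d,\qquad E''_{ij}=(\psi_i^\dagger A_0\psi_j)(\psi_j^\dagger A_0\psi_i).$$

By (F2) and phase invariance, $\psi_i^\dagger A_0\psi_i$ and $\psi_i^\dagger A_0^2\psi_i$ are $\prec D^{-1/2}$. Both matrices are symmetric, with all entries $\prec1/d$.

For $l\ne i$, the $(i,l)$ entry of $E'$, $E''$ or $\overline{E''}$ is $\psi_l^\dagger Q_i\psi_l$, where $Q_i$ is $\rho_i-\Pi/d$, $A_0\rho_iA_0$ or its adjoint. For any two such choices and $i\neq j$,

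$$\|Q_i\|_1\le2,\qquad\operatorname{Tr}Q_i\prec d^{-1/2},\qquad\operatorname{Tr}Q_iQ_j'\prec d^{-1}.$$

Conditional on $A_0,\psi_i,\psi_j$, these quadratic forms are independent over $l\notin\{i,j\}$, with $L^p$ norms $O_p(1/d)$. They have mean $\operatorname{Tr}Q_i/d$, and

$$\mathbb E\big[\psi_l^\dagger Q_i\psi_l\;\psi_l^\dagger Q'_j\psi_l\big]=\frac{\operatorname{Tr}Q_i\operatorname{Tr}Q'_j+\operatorname{Tr}Q_iQ'_j}{d(d+1)}\prec d^{-3}.$$

Moment bounds for independent sums now show that all row sums are $\prec d^{-1/2}$. They also show that a product of two of these matrices has off-diagonal entries $\prec d^{-3/2}$. Its diagonal entries are $\prec d^{-1}$. The three bounds follow, and a phase of $A_0$ only multiplies $E''$ by a phase. ∎

### 2. Proof of Theorem 5

In Eq. (1), put $w=e^{i\theta}$, $w'=e^{i\theta'}$ and $m=\mathbf Ew=\mathbb E_iz_i$. Vary $W$ along $We^{itX}$, with $X=\operatorname{Re}W$ and with $X=\operatorname{Im}W$. The first- and second-order conditions give

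$$\mathbf E[\sin(\theta-\theta')(w-w')]=0,\qquad\mathbf E[\cos(\theta-\theta')|w-w'|^2]\ge0 .$$

Now $(w+w')|w-w'|^2=-2i\sin(\theta-\theta')(w-w')$ and $\mathcal L=\frac12\mathbf E|w-w'|^2$. Hence

$$(2+|m|^2)\mathcal L\le\tfrac12\mathbf E\big[|w+w'-m|^2|w-w'|^2\big]\le1-|m|^2 .$$

The last step holds because the middle expression is the average variance of $w(w-m)$ given $i$, which is at most $\mathbf E|w-m|^2$.

Applying the definition of $\gamma$ to $\operatorname{Re}(W-m)$ and $\operatorname{Im}(W-m)$ gives

$$\mathcal L=1-|m|^2-\operatorname{Var}_iz_i\ge(1-\gamma)(1-|m|^2).$$

If $\mathcal L>0$, these two displays imply $(1-\gamma)(2+|m|^2)\le1$. Therefore $\gamma\ge1/2$ and $\mathcal L\ge3(1-\gamma)-1$.

To estimate $\gamma$, we may compress $X$ to the sector. The map $X\mapsto(RX+XR)/2$ has inverse $Y\mapsto2\int_0^\infty e^{-tR}Ye^{-tR}dt$. For real unit $u\perp\mathbf 1$, Cauchy–Schwarz thus gives

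$$\Big(\sum_iu_i\psi_i^\dagger X\psi_i\Big)^2\le\operatorname{Tr}(RX^2)\cdot2\int_0^\infty\sum_{ij}u_iu_j|\psi_i^\dagger e^{-tR}\psi_j|^2\,dt .$$

The supremum of the left side over $u$ is $N\operatorname{Var}_i(\psi_i^\dagger X\psi_i)$. The integrand is at most $Ce^{-t/C}$, so Lemma 3 and dominated convergence yield

$$\gamma\le\gamma_\alpha+o(1),\qquad\gamma_\alpha=\iint\frac{2}{x+y}\,\varsigma(dx)\varsigma(dy).$$

Write $(x+y)/2=1+\alpha+2\sqrt\alpha\,\xi$. The law of $\xi\in[-1,1]$ is symmetric and independent of $\alpha$, so

$$\gamma_\alpha=\frac1{1+\alpha}\,\mathbb E\Big[1-\frac{4\alpha\xi^2}{(1+\alpha)^2}\Big]^{-1}\le\frac{2\gamma_1}{1+\alpha}.$$

At $\alpha=1$ we have $\int\frac2{x+y}\varsigma(dy)=x+2-\sqrt{x(x+4)}$. Hence

$$\gamma_1=4-\frac1{2\pi}\int_0^4x\sqrt{16-x^2}\,dx=4-\frac{32}{3\pi}<0.605 .\qquad∎$$

### 3. Proof of Theorem 4

Write $z_k=\mathcal Z(A_k)=m_k\mathbf 1+y_k$, where $Jy_k=0$. From here on, subscripts on $z$ denote iterations. Put $a=1+N/d$ and $\beta=(\alpha-1)/7$. Fix a small $\theta>0$, and then $\varepsilon=\min\{\beta\theta/3,1/16\}$. Let $\eta=d^{\varepsilon-1/2}$ and $k_1=\lfloor\theta\ln d/h\rfloor$.

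**Step 1: The mean survives the initial fluctuations.** Condition on the data. Since $m_0=\operatorname{Tr}(RW_0)/N$, (F1) shows that $\ln(|m_0|\sqrt{dD})$ is bounded in probability; the upper bound uses $\mathbb E|m_0|^2\le C/(dD)$. In particular, $d^{-\varepsilon}\le|m_0|\sqrt{dD}\le d^\varepsilon$.

Put $z'=\mathcal Z(WRW)$. Equation (A1) gives

$$m_+=(1+ha)m+h\,n(W)+O(h^2\|z\|_2^2/N),\qquad n(W)=\tfrac1N\big(\mathbf 1^TE'z-z^\dagger z'\big).$$

The row-sum bound in Lemma 4 gives $\|E'\mathbf 1\|_2\le Cd^\varepsilon$. Hence

$$\|\nabla n\|\le\frac CN\big(d^\varepsilon+\|z\|_2+\|z'\|_2\big).$$

The map $W\mapsto\Omega$ is $C$-Lipschitz in $\|\cdot\|_2$, so $W_0\mapsto W_k$ is $e^{Chk}$-Lipschitz. It also commutes with global phases. Thus $n(W_k)$ and all coordinates of $z_k,z'_k$ have mean zero. Two applications of (F2) give

$$\mathbb E\big(\|z_k\|_2^2+\|z'_k\|_2^2\big)\le Ce^{Chk}N/D,\qquad\mathbb E|n(W_k)|\le Ce^{Chk}d^{\varepsilon-1}D^{-1/2}.$$

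Choose $\theta$ so that $e^{Chk_1}$ and $e^{ahk_1}$ are at most $d^{1/8}$. The accumulated error in $(1+ha)^{-k}m_k$ then has expectation at most $Cd^{\varepsilon-3/8}(dD)^{-1/2}$. By Markov's inequality,

$$m_k=(1+o(1))(1+ha)^km_0\qquad\text{uniformly for }k\le k_1.\tag{D1}$$

**Step 2: The mean outgrows the fluctuations.** Define the norm $|y|_*=\|y\|_\infty+\|Ey\|_\infty/\beta$. By Lemma 4, it is uniformly equivalent to $\|y\|_\infty$, and $|Ey|_*\le\beta|y|_*$ for large $d$.

Let $b_k=\eta+\max_{j\le k}\|A_j-A_0\|$. Equation (A1) gives $z_+=z+h\Lambda z+O(hb\|z\|_\infty)$. By Lemma 4,

$$\begin{aligned}m_+&=(1+ha)m+O(hb\|z\|_\infty),\\|y_+|_*&\le(1+h(1+\beta))|y|_*+Chb(|m|+|y|_*),\\b_+&\le b+Ch\|z\|_\infty .\end{aligned}\tag{D2}$$

Set $x_k=d^\varepsilon D^{-1/2}(1+h(1+2\beta))^k$. By (F2), $|y_0|_*\le x_0\le\eta$. Fix a small $\delta>0$, and let $k_\delta$ be the first $k$ with $|m_k|\ge\delta$. With $C$ from Eq. (D2), we prove by induction on $k\le k_\delta$ that

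$$Cb_k\le\beta,\qquad|m_j|\le2|m_l|\,(1+h(a-\beta))^{j-l}\quad\text{for all }j\le l\le k.\tag{D3}$$

Assume Eq. (D3) at $k$. Summing the geometric series in Eq. (D2) gives

$$|y_k|_*\le x_k+Cb_k|m_k|,\qquad b_k\le\eta+C(x_k+|m_k|).\tag{D4}$$

For $k<k_1$, we have $x_k+|m_k|=o(1)$. So Eqs. (D1) and (D4) extend Eq. (D3) to $k+1$.

For $k\ge k_1$, we claim that

$$(\eta+x_k)x_k\le d^{-\varepsilon}|m_k|.\tag{D5}$$

Indeed, $2(1+2\beta)\le a-2\beta$ for large $d$. By Eq. (D1), the ratio $(\eta+x_k)x_k/|m_k|$ is therefore at most $Cd^{3\varepsilon-2\beta\theta}\le Cd^{-3\varepsilon}$ at $k_1$. Afterwards its numerator grows by at most $1+h(a-\beta)$ per step, and Eq. (D3) gives the claim.

For $k_1\le k<k_\delta$, Eqs. (D4) and (D5) imply $x_k=o(1)$ and $b_k\le C\delta+o(1)$. They also give

$$b_k\|z_k\|_\infty\le C(\eta+x_k+|m_k|)(x_k+|m_k|)\le(C|m_k|+o(1))\,|m_k| .$$

Consequently,

$$|m_{k+1}|/|m_k|=1+h\big(a+O(|m_k|)+o(1)\big).\tag{D6}$$

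For small $\delta$, this closes the induction.

Equation (D3) gives $\sum_{k<k_\delta}h|m_k|\le C\delta$. Summing the logarithm of Eq. (D6), and using Eqs. (D1) and (D4), we obtain

$$hk_\delta=(1+o(1))\frac{\ln(dD)}{2(1+\alpha)},\qquad b_{k_\delta}\le C\delta,\qquad\|y_{k_\delta}\|_\infty\le C\delta^2.\tag{D7}$$

Up to $k_\delta$, both losses are $1-O(\delta^2)$.

**Step 3: The nonlinear stage.** The Riccati equation $B'=R-BRB$ with $B(0)=A_0$ has the solution $B(\tau)=XY^{-1}$, where

$$X=\cosh(\tau R)A_0+\sinh(\tau R),\qquad Y=\sinh(\tau R)A_0+\cosh(\tau R).$$

It is a contraction because $Y^\dagger Y-X^\dagger X$ is constant. By Grönwall's inequality, it is $e^{C\tau}$-Lipschitz in $A_0$.

Under $A_0\to\zeta A_0$, both $B$ and $B'$ are holomorphic for $|\zeta|\le1$. Averaging over the global phase therefore gives $\mathbb E_{W_0}B=\tanh(\tau R)$ and $\mathbb E_{W_0}B'=R\operatorname{sech}^2(\tau R)$. By (F2) and Lemma 3,

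$$\|\mathcal Z(R-BRB)-\varphi'(\tau)\mathbf 1\|_\infty=o(1),\qquad\operatorname{Tr}B/d=\chi(\tau)+o(1).\tag{D8}$$

A finite net makes this uniform over bounded $\tau$ and over the global phase of $A_0$. We may thus choose that phase so that $m_{k_\delta}>0$.

Define $\tau_k$ by $\varphi(\tau_{k_\delta})=\delta$ and $\tau_{k+1}=\tau_k+h\varphi(\tau_k)$. Run this until $\tau_k$ reaches a fixed $\bar\tau>2$. Since $\varphi(\tau)=(1+\alpha)\tau+O(\tau^3)$, on this interval

$$h(k-k_\delta)\le\frac{\ln(1/\delta)}{1+\alpha}+C(\bar\tau),\qquad\sum_kh\tau_k\le C(\bar\tau).$$

Let $e_k=z_k-\varphi(\tau_k)\mathbf 1$ and $\Delta_k=\|A_k-B(\tau_k)\|$. Substitute $M(z)=\varphi R+M(e)$ in Eq. (A1), and use Eq. (D8) and $\|B-A_0\|\le C\tau$. This gives

$$e_+=e+h\Lambda e+h\,O\big((\tau+\Delta)\|e\|_\infty+\varphi\Delta\big)+o(h),\qquad\Delta_+\le\Delta+Ch(\|e\|_\infty+\varphi\Delta)+o(h).$$

In the norm $|e|=\|Je\|_\infty+|e-Je|_*$, Lemma 4 bounds $1+h\Lambda$ by $1+h(1+\alpha+o(1))$. Also $\varphi'\ge1+\alpha-C\tau$ and $\delta\le\varphi\le C\tau$. So the relative error $\mathcal E=|e|/\varphi$ satisfies

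$$\mathcal E_+\le\mathcal E+Ch\big((\tau+\Delta)\mathcal E+\Delta\big)+o(h),\qquad\Delta_+\le\Delta+Ch\tau(\mathcal E+\Delta)+o(h).$$

While $\mathcal E\le1$, the quantity $\mathcal X=\mathcal E+2C\Delta$ obeys $\mathcal X_+\le(1+h+C'h\tau)\mathcal X+o(h)$. By Eq. (D7), it starts at $O(\delta)$. Hence, for small $\delta$, throughout the interval

$$\mathcal X\le C(\bar\tau)\,\delta^{1-1/(1+\alpha)}+o(1)\le C(\bar\tau)\sqrt\delta .$$

The two losses are therefore $1-\varphi(\tau_k)^2$ and $1-\chi(\tau_k)^2$, up to an error $C(\bar\tau)\sqrt\delta$.

Let $k_*$ be the first $k$ with $|m_k|\ge\varphi(1)$. Then $\tau_{k_*}=1+O(\sqrt\delta)$, and Eq. (D7) gives the stated size of $k_*$. The sequence $\tau_k$ is Euler's scheme for $\dot\tau=\varphi(\tau)$, so it equals $\tau(h(k-k_*))$ up to $C(\bar\tau)\sqrt\delta$.

After the interval, the training loss is nonincreasing by Lemma 1(iii). For traceless Hermitian $Y$ on the sector, with $\bar y=\mathbb E_i\psi_i^\dagger Y\psi_i$, the definition of $\gamma$ gives

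$$\tfrac12\mathbb E_i\|[\rho_i,Y]\|_2^2\ge(1-\gamma)\,\mathbb E_i\psi_i^\dagger(Y-\bar y)^2\psi_i\ge(1-\gamma)\frac{r_{\min}}N\|Y\|_2^2 .$$

So $\lambda\ge1/(Cd)$, and Lemma 1(iv) gives $\mathcal L_{\rm test}\le C\mathcal L$. Letting $d\to\infty$, then $\delta\to0$, and then $\bar\tau\to\infty$ proves the learning curves uniformly in $k$.

**Step 4: Exact convergence.** Let $\hat{\mathcal L}_k=\mathcal L(U_k)-\lim_j\mathcal L(U_j)$. For large $k$, Lemma 1(iii) and (F5) give

$$\|G_k\|_2\le C_d\big(\hat{\mathcal L}_k^{1-\vartheta}-\hat{\mathcal L}_{k+1}^{1-\vartheta}\big),$$

where $C_d$ may depend on the run. The steps are thus summable, and $U_k$ converges to a critical point.

The update satisfies $\|W_+-W'_+\|_2\ge(1-Ch)\|W-W'\|_2$, so its differential is invertible for large $d$. At a critical point this differential is $1-s\operatorname{Hess}\mathcal L$. By (F4), the limit almost surely has positive semidefinite Hessian.

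By Step 3, its loss is below $0.18$ with probability tending to one. Theorem 5 forces that loss to be zero, and Lemma 1(iv) then gives $U_\infty\Pi=e^{i\phi}V\Pi$. ∎
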